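\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\len}{\mathcal L}
\newcommand{\curv}{\mathcal K}
\newcommand{\disk}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Convergence Rates and Certificates for\\ Bellman's Lost-in-a-forest Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling the starting points and orientations turns Bellman's Lost-in-a-forest Problem into a traveling salesman problem with neighborhoods (TSPN). Deng proved that the sampled optima converge to the true optimum, and obtained a rate and a certified algorithm under the assumption that nearly feasible paths can be repaired cheaply. We construct the repair and determine the rate. For a forest with $C^{1,\alpha}$ boundary, $0<\alpha\le1$, convex or not and possibly with holes, every sample of mesh $h$ has error $O(h^{2\alpha/(1+\alpha)})$. Only a one-sided condition on the boundary is needed, and under this condition the exponent is best possible for every $\alpha$. The proof rests on a total curvature bound for optimal TSPN paths that does not depend on the number of neighborhoods. We also obtain a certified $\eps$-algorithm with running time $\exp(O(\eps^{-1/(2\alpha)}\log(1/\eps)))$, and extensions to closed paths and unbounded forests.
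\end{abstract}

\noindent\textbf{Classification}

Optimization and Control (math.OC); Metric Geometry (math.MG)

Computational Geometry (cs.CG); 49Q10, 52A40, 68U05

\tableofcontents

\section{Introduction}

Bellman's Lost-in-a-forest Problem \cite{Bellman,FW} asks the following question.

\begin{quote}
A hiker has an exact map of a forest, but knows neither position nor heading. How short can a path be if it is certain to reach the boundary?
\end{quote}

Exact answers are available for special shapes, among them the half-plane with known distance \cite{Isbell}, the strip and the fat convex sets (see \cite{FW}), and certain isosceles triangles (see \cite{TD}). For general shapes, Deng \cite{Deng2024} proposed to sample the unknown initial state and solve the resulting TSPN. The main theorem of \cite{Deng2026} says that the sampled optima $L_m^\star$ increase to the true optimum $L^\star$. Its quantitative form \cite[Theorem 9]{Deng2026} is conditional. It takes as input an operator that turns any path missing the boundary by at most $\eta$ into an escape path, at extra length $\omega(\eta)$. No such operator is constructed there.

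For a convex forest one can repair a path by dilating it. This fails for nonconvex forests, since the dilated path may slip between obstacles that stopped the original. The closest work on general forests is due to Canel \cite{Canel}. He shows that $L^\star$ is computable for convex forests, and for other compact forests after an arbitrarily small perturbation; the search he describes is exponential in $1/\eps$. His example of two tangent disks shows that touching the boundary can be strictly cheaper than crossing it.

The main contribution of this paper is the bound (Theorem~\ref{thm:main})
\[
 L^\star-L_m^\star\le C\,\bigl(h_m+\delta(r)\bigr)\Bigl(1+\frac{L_m^\star}{r}\Bigr)
 \qquad\text{whenever } h_m+\delta(r)\le r/4 .
\]
Here $C$ is an absolute constant, $h_m$ is the mesh of the sample, and $\delta(r)$ measures how closely disks of radius $r$ outside the forest approach its boundary. There is no repair hypothesis, convexity assumption or perturbation. The bound gives the rate $h_m$ for $C^{1,1}$ forests and $h_m^{2\alpha/(1+\alpha)}$ for $C^{1,\alpha}$ forests. Section~\ref{sec:sharp} shows that these exponents are sharp under our hypotheses, and that no uniform rate survives once reflex corners are allowed. Section~\ref{sec:alg} gives the certified algorithm, which for $C^{1,1}$ forests runs in time $\exp(O(\eps^{-1/2}\log(1/\eps)))$.

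Several tools have precedents. The empty disk at a vertex in Lemma~\ref{lem:local} is the analogue of an energetic point of a maximal distance minimizer \cite{CT}. Lu and Slep\v cev \cite{LS} bound the total curvature of average-distance minimizing curves through discrete approximations. Their bound comes from the mass of a given measure, which has no counterpart here. Lemma~\ref{lem:secant} uses Hopf's secant map \cite{Hopf}. The two-room forest of Section~\ref{sec:sharp} is a quantitative relative of Canel's tangent disks.

\section{General formulation connecting the forest problem, TSPN, and exterior disks}

We use the model of \cite{Deng2026}, except that the boundary may be unbounded. A \emph{path} is a rectifiable plane curve $f$ starting at the origin, and $\len(f)$ is its length. For a polygonal path, the \emph{total curvature} $\curv(f)$ is the sum of the turning angles, each taken in $[0,\pi]$. Disks are closed unless stated otherwise, and $\disk(c,r)$ has center $c$ and radius $r$. The letter $C$ denotes absolute constants, which we do not evaluate.

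\begin{definition}[Continuous problem]
Let the boundary $B\subset\mathbb R^2$ be nonempty and closed, and the starting region $R$ nonempty and compact. A \emph{state} $g=(s,\theta)\in G:=R\times[0,2\pi]$ acts by $gx=s+\operatorname{Rot}(\theta)x$. A path $f$ is an \emph{escape path} if $gf$ meets $B$ for all $g\in G$. We assume that one exists, and write $L^\star$ for the infimum of their lengths. The \emph{residual} of a path is $\mathcal E(f):=\sup_{g\in G}\dist(gf,B)$.
\end{definition}

\begin{definition}[Sampled problem]
For a nonempty finite set $G_m\subset G$, let $L_m^\star\le L^\star$ be the least length of a path meeting $g^{-1}B$ for every $g\in G_m$. Fix a positive $\rho\ge\min\{L^\star,\sup_{b\in B,s\in R}|b-s|\}$. The \emph{mesh} is
\[
 h_m:=\sup_{(s,\theta)\in G}\ \min_{(s',\theta')\in G_m}\bigl(|s-s'|+\rho|\theta-\theta'|\bigr).
\]
\end{definition}

The value of $\rho$ used in \cite{Deng2026} is admissible. As in that paper, a minimizer $f_m$ of the sampled problem satisfies
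\begin{equation}\label{eq:residual}
 \mathcal E(f_m)\le h_m .
\end{equation}
Indeed, let $g'\in G_m$ be nearest to $g$, and let $x$ be a point of $f_m$ with $g'x\in B$. Then $|x|\le\rho$, so $|gx-g'x|\le h_m$.

\begin{definition}[Forest and exterior defect]
The \emph{forest} $\Omega$ is the union of the components of $\mathbb R^2\setminus B$ that meet $R$. We exclude the trivial case $\Omega=\emptyset$. Let $F:=\mathbb R^2\setminus\Omega$, and let $F_r$ be the union of all disks of radius $r$ contained in $F$; it is a closed set. Put
\[
 \delta(r):=\sup_{b\in\partial\Omega}\dist(b,F_r).
\]
\end{definition}

We have $\partial\Omega\subset B\subset F$, and a curve starting in $R$ meets $B$ if and only if it meets $F$. The equality $\delta(r)=0$ is the usual exterior ball condition.

\begin{definition}[Exterior class]
Let $0\le\alpha\le1$ and $A,r_0>0$. The forest has \emph{class $(\alpha,A,r_0)$} if every $b\in\partial\Omega$ is the origin of orthonormal coordinates in which
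\[
 \{(x,y):A|x|^{1+\alpha}\le y\le r_0\}\subset F .
\]
\end{definition}

Every bounded $C^{1,\alpha}$ domain has such a class, and every bounded Lipschitz domain has one with $\alpha=0$. The condition allows holes, convex corners, outward cusps and arbitrarily narrow passages.

\section{Proof of the convergence rate}\label{sec:proof}

The proof has six steps. Steps (1)--(3) study a shortest path through finitely many sets that are unions of disks: it is essentially simple, its normals rotate almost monotonically on each side, and it contains no regular zigzag. Step (4) deduces that its total curvature is at most linear in its length. Step (5) shows that total curvature controls the cost of shrinking the disks. Step (6) applies this to the disks outside the forest.

In (1)--(3), $S_1,\dots,S_H$ are nonempty closed sets, each a union of unit disks, and $f$ is a shortest path meeting all of them, parametrized by arclength. If one visiting time is chosen for each set, then $f$ is straight up to the first of these times and between consecutive ones, and stops at the last. So $f$ is polygonal. Let $t_1<\dots<t_n$ be the interior times at which its direction changes, and call $v_i=f(t_i)$ the \emph{vertices}. Those with $1<i<n$ are \emph{inner} vertices. We assume $n\ge3$, since otherwise $\curv(f)\le2\pi$.

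\medskip
(1). We begin with the local structure of $f$.

\begin{lemma}[Simplicity and empty disks]\label{lem:local}
The path $f$ is injective on $[t_1,t_n]$. Let $v$ be an inner vertex, with incoming and outgoing unit tangents $\tau_-$ and $\tau_+$, and put $u=\tau_-+\tau_+$. There are unit vectors $n^+,n^-$ with $n^+\cdot u\ge0\ge n^-\cdot u$ such that each disk $\disk(v+n^\pm,1)$ meets $f$ only at $v$.
\end{lemma}

\begin{proof}
Fix any vertex $v=f(t_i)$. Call $S_j$ \emph{pinned} if $t_i$ is its only visiting time. A modification of $f$ on a sufficiently short interval around $t_i$ still meets every set that is not pinned. Cutting the corner shortens $f$, so some set is pinned. In particular,
\begin{equation}\label{eq:once}
 \text{a vertex of a shortest path is visited only once.}
\end{equation}

Suppose $f(s)=f(t)$ with $t_1\le s<t\le t_n$. By \eqref{eq:once}, the times $s,t$ are interior to two different edges. If these edges are parallel, they overlap in a nondegenerate segment. Both ends of this segment are vertices lying on both edges. The two edges share at most one time, so this contradicts \eqref{eq:once}. If the edges are not parallel, reverse $f$ on $[s,t]$. The result is another shortest path, and it has a vertex at time $s$ that is visited twice. This is again impossible. So $f$ is injective on $[t_1,t_n]$, and the turning angle at an inner vertex is less than $\pi$.

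Now let $v$ be inner. Each pinned $S_j$ contains a unit disk that contains $v$. This disk meets $f$ only at $v$, so it is $\disk(v+n_j,1)$ for a unit vector $n_j$. Suppose that $n_j\cdot u>0$ for all pinned $j$. For small $\eps>0$ the vector $\xi=u-\eps(\tau_--\tau_+)$ also has $n_j\cdot\xi>0$ for these $j$. Fix a point close to $v$ on each adjacent edge, and join these points through $v+s\xi$ instead of $v$. For small $s>0$ the new vertex lies in all the pinned sets. The derivative of the length at $s=0$ is
\[
 (\tau_--\tau_+)\cdot\xi=-\eps|\tau_--\tau_+|^2<0,
\]
a contradiction. This gives $n^-$. Replacing $u$ by $-u$ gives $n^+$.
\end{proof}

(2). Next we compare the normals at different vertices.

Write $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $v_{i+1}-v_i=\ell_i\,e(\varphi_i)$ with $\ell_i>0$. Choose the real numbers $\varphi_i$ so that $|\varphi_i-\varphi_{i-1}|<\pi$. At an inner vertex put
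\[
 a_i=\frac{\varphi_i-\varphi_{i-1}}2,\qquad \beta_i=|a_i|\in(0,\pi/2),\qquad m_i=\frac{\varphi_i+\varphi_{i-1}}2 .
\]
The turning angle is $2\beta_i$, and
\begin{equation}\label{eq:mirror}
 \varphi_i=m_i+a_i,\qquad m_{i+1}-m_i=a_i+a_{i+1}.
\end{equation}
The turn is \emph{left} if $a_i>0$ and \emph{right} otherwise. The outer bisector is $\nu_i=e(m_i-\pi/2)$ at a left turn and $\nu_i=e(m_i+\pi/2)$ at a right turn. A \emph{window} is the sequence of inner vertices whose times lie in a given interval of length $1$.

\begin{lemma}[Almost monotone normals]\label{lem:secant}
Any two vertices of a window satisfy
\begin{equation}\label{eq:empty}
 (v_j-v_i)\cdot\nu_i\le\tfrac12|v_j-v_i|^2 .
\end{equation}
The sequence $(m_i)$ restricted to the left turns of a window has total variation at most $13$. The same holds for the right turns.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, $f(t)-f(s)$ does not vanish on the convex set $\{t_1\le s<t\le t_n\}$, so it has a continuous argument $\Psi(s,t)$. Normalize $\Psi$ to equal $\varphi_1$ on the first edge. Secants of two consecutive edges lie in the cone spanned by their directions, whose angle is less than $\pi$. By induction, $\Psi(s,t)=\varphi_i$ for $t_i\le s<t\le t_{i+1}$.

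Let $v_i$ be a left turn; right turns follow by reflection. The vectors in Lemma~\ref{lem:local} satisfy $n^\pm\cdot\tau_-\ge0\ge n^\pm\cdot\tau_+$, because the adjacent edges do not enter the disks. Hence
\[
 n^\pm=e(\mu^\pm-\pi/2),\qquad \varphi_{i-1}\le\mu^-\le m_i\le\mu^+\le\varphi_i .
\]
For $t\in[t_1,t_n]$ with $0<|t-t_i|\le1$, put $d=|f(t)-v_i|\le1$ and $\gamma=\arcsin(d/2)\le|t-t_i|$. Since $f(t)$ is outside both disks, $(f(t)-v_i)\cdot n^\pm\le d^2/2$.

For $t>t_i$ this says that $\sin(\Psi(t_i,t)-\mu^\pm)\ge-d/2$. The angle $\Psi(t_i,t)-\mu^\pm$ is continuous in $t$, starts in $[0,\pi)$, and never equals $-\pi/2$ or $3\pi/2$. It therefore lies in $[-\gamma,\pi+\gamma]$. For $t<t_i$ the same argument applies to $\mu^\pm-\Psi(t,t_i)$. As $m_i$ is between $\mu^-$ and $\mu^+$, we obtain
\begin{equation}\label{eq:secant}
 \begin{aligned}
 -\gamma&\le\Psi(t_i,t)-m_i\le\pi+\gamma &&(t>t_i),\\
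 -\gamma&\le m_i-\Psi(t,t_i)\le\pi+\gamma &&(t<t_i).
 \end{aligned}
\end{equation}
Taking sines gives \eqref{eq:empty}.

Let $i<j$ be left turns of the window. Add the first line of \eqref{eq:secant} at $v_i$ to the second line at $v_j$. The term $\Psi(t_i,t_j)$ cancels, and
\[
 -2(t_j-t_i)\le m_j-m_i\le2\pi+2 .
\]
So $m_i+2t_i$ is nondecreasing along the left turns and increases by at most $2\pi+4$. The variation of $m_i$ is at most $2\pi+6<13$.
\end{proof}

(3). Lemma~\ref{lem:secant} still allows a fine zigzag between two parallel lines, which can have arbitrarily large total curvature. We now exclude it.

\begin{lemma}[No regular zigzag]\label{lem:zigzag}
There is an absolute constant $\eps_0>0$ with the following property. If $v_i,\dots,v_{i+7}$ belong to a window and turn alternately left and right, in either order, then
\[
 \eps_0\beta_i\le\max_{i\le j\le i+6}\max\{|\beta_{j+1}-\beta_j|,\ \ell_j\}.
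\]
\end{lemma}

\begin{proof}
We first record a covering fact. Let $Z$ be a finite set with
\begin{equation}\label{eq:depth}
 \disk(z,d)\subset\conv Z\subset\disk(z,\Lambda),\qquad \Lambda\le1,\qquad\Lambda^2\le2d .
\end{equation}
Then every unit disk containing $z$ contains a point of $Z$. Indeed, let its center be $c$, and put $s=|c-z|\le1$. Some $w\in Z$ has $(w-z)\cdot(c-z)\ge ds$. Thus $|w-c|^2\le\Lambda^2-2ds+s^2$, and this convex function of $s$ is at most $1$ at both $s=0$ and $s=1$.

Renumber the eight vertices $v_0,\dots,v_7$, and put $\beta=\beta_0$ and $\ell=\max_{0\le j\le6}\ell_j$. Suppose that the maximum in the lemma is less than $\eps\beta$. We shorten $f$ when $\eps$ is below an absolute constant. All implied constants in this proof are absolute.

Choose coordinates, reflecting if necessary, so that $v_0=0$, $m_0=0$ and $a_0>0$. Write $v_j=(x_j,y_j)$. By \eqref{eq:mirror},
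\[
 m_j=O(\eps\beta),\qquad \varphi_j=(-1)^j\beta+O(\eps\beta),\qquad \nu_j=(0,(-1)^{j+1})+O(\eps\beta).
\]
Apply \eqref{eq:empty} to $v_j$ and $v_{j+2}$ in both orders. Since $\ell<\eps\beta$, it gives $y_{j+2}-y_j=O(\eps\beta\ell)$. On the other hand,
\[
 y_{j+2}-y_j=(-1)^j(\ell_j-\ell_{j+1})\sin\beta+O(\eps\beta\ell).
\]
As $\sin\beta\ge2\beta/\pi$, it follows that $\ell_j=(1+O(\eps))\ell$ for all $j$. Therefore
\begin{equation}\label{eq:shape}
 x_j=j\ell\cos\beta+O(\eps\ell),\qquad y_j=\bigl((j\bmod2)+O(\eps)\bigr)\ell\sin\beta .
\end{equation}

\emph{Case 1: $\beta\le\pi/3$.} Use $\ell\cos\beta$ as the horizontal unit and $\ell\sin\beta$ as the vertical unit. Then $v_j=(j,\,j\bmod2)+O(\eps)$. Let $p$ and $q$ be the midpoints of $v_1v_2$ and $v_5v_6$. Replace the arc from $p$ to $q$ by the polyline $p\,w_1w_2\,q$, where
\[
 w_1=(5/2,-1/4),\qquad w_2=(9/2,5/4).
\]
The two arcs are graphs over the same interval. In the original units, the old slopes have absolute value $(1+O(\eps))\tan\beta$ and the new ones $(3/4+O(\eps))\tan\beta$. So the new path is strictly shorter.

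The new path contains $Z=\{v_0,v_1,w_1,w_2,v_6,v_7\}$. The convex hull of the points $(0,0)$, $(1,1)$, $w_1$, $w_2$, $(6,0)$, $(7,1)$ contains the rectangle $[3/2,11/2]\times[0,1]$ in its interior. The removed arc is within $O(\eps)$ of this rectangle. Both units are at least $\beta\ell/3$. Hence, in the original units, every removed point $z$ satisfies
\begin{equation}\label{eq:deep}
 \disk(z,c_0\beta\ell)\subset\conv Z\subset\disk(z,8\ell)
\end{equation}
for an absolute constant $c_0>0$.

\emph{Case 2: $\beta>\pi/3$.} By \eqref{eq:shape}, the arc from $v_0$ to $v_7$ is within $O(\eps\ell)$ of $[0,7\ell\cos\beta]\times[0,\ell\sin\beta]$. Enlarge this rectangle by $\ell/20$ on every side, and let $Z$ be the set of corners of the enlarged rectangle. Its sides are at most $3.6\ell$ and $1.1\ell$. Replace the arc by the polyline from $v_0$ through the lower left, upper left, lower right and upper right corners to $v_7$. The new length is at most $(6.2+O(\eps))\ell$, and the old length is $(7+O(\eps))\ell$. Again the path is strictly shorter, and \eqref{eq:deep} holds for every removed point.

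In both cases $(8\ell)^2\le64\eps\beta\ell$, so \eqref{eq:deep} implies \eqref{eq:depth} for small $\eps$. The shorter path thus meets every unit disk met by $f$, and hence every $S_j$. This is a contradiction.
\end{proof}

(4). We now sum the local estimates.

\begin{theorem}[Total curvature of optimal TSPN paths]\label{thm:curv}
Let $f$ be a shortest path meeting finitely many nonempty closed sets, each a union of disks of radius $r$. Then $f$ is polygonal and
\[
 \curv(f)\le C\bigl(1+\len(f)/r\bigr).
\]
\end{theorem}

\begin{proof}
Scale so that $r=1$. The vertices $v_1$ and $v_n$ contribute at most $2\pi$, so it suffices to prove $\sum\beta_i\le C$ in each window.

Split the window into maximal blocks of consecutive vertices with alternating turns. Number the vertices of one block $1,\dots,q$, and put
\[
 d_j=\beta_{j+1}-\beta_j,\qquad E=\sum_{j=2}^{q-1}|d_j-d_{j-1}|,\qquad T=\sum_{j=1}^q\beta_j,\qquad \Lambda=\sum_{j=1}^{q-1}\ell_j .
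\]
By \eqref{eq:mirror}, $|d_j-d_{j-1}|=|m_{j+1}-m_{j-1}|$ inside a block. If one block ends at $v_i$ and the next begins at $v_{i+1}$, these vertices turn the same way and $\beta_i+\beta_{i+1}=|m_{i+1}-m_i|$. All these quantities are distinct increments of the two sequences in Lemma~\ref{lem:secant}. Adding the first and last vertices of the window, we get
\begin{equation}\label{eq:blocks}
 \sum_{\text{blocks}}(\beta_1+\beta_q+E)\le26+\pi,\qquad \sum_{\text{blocks}}\Lambda\le1 .
\end{equation}

Fix an integer $N\ge\max\{7,4/\eps_0\}$, and let $i\le q-N$. The mean of $d_i,\dots,d_{i+N-1}$ is $(\beta_{i+N}-\beta_i)/N$. Each of these numbers differs from the mean by at most their total variation. So Lemma~\ref{lem:zigzag} gives
\[
 \eps_0\beta_i\le\frac{\beta_i+\beta_{i+N}}N+\sum_{j=i+1}^{i+N-1}|d_j-d_{j-1}|+\sum_{j=i}^{i+6}\ell_j .
\]
Summing over $i$ yields
\[
 \sum_{i\le q-N}\beta_i\le\frac T2+\frac{NE+7\Lambda}{\eps_0}.
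\]
Comparison with the mean over the whole block gives $|d_j|\le\beta_1+\beta_q+E$ for all $j$. Hence each of the at most $N$ remaining terms $\beta_i$ is at most $N(\beta_1+\beta_q+E)$. It follows that $T\le C(\beta_1+\beta_q+E+\Lambda)$, and \eqref{eq:blocks} finishes the proof.
\end{proof}

(5). We use the curvature bound to shrink the disks.

\begin{lemma}[Dependence on the radius]\label{lem:radius}
Let $X\subset\mathbb R^2$ be finite, and let $V(r)$ be the least length of a path meeting $\disk(x,r)$ for all $x\in X$. Then $V$ is Lipschitz and nonincreasing, and for almost every $r>0$,
\[
 -V'(r)\le C\bigl(1+V(r)/r\bigr).
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. Adding one radial detour per disk gives $V(r-t)\le V(r)+2|X|t$, so $V$ is Lipschitz.

Let $f$ be optimal for the radius $r$. For each disk whose interior misses $f$, choose one contact time. The center of such a disk is $p+rn$, where $p$ is the contact point and $|n|=1$. For small $t>0$ we modify $f$ once near each chosen time, so that it meets the concentric disks of radius $r-t$. The modifications occupy disjoint time intervals.

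\emph{At an end of $f$}, go from $p$ to the circle of radius $t$ about $p$, around it, and back. This costs $(2+2\pi)t$ and visits every point $p+tn$.

\emph{At a vertex} with turning angle $\vartheta\in(0,\pi]$, we have $n\cdot\tau_-\ge0\ge n\cdot\tau_+$. These unit vectors form an arc of angle $\vartheta$, with ends $n_-\perp\tau_-$ and $n_+\perp\tau_+$. Go from $p-\sqrt t\,\tau_-$ straight to $p+tn_-$, along the circular arc of the points $p+tn$ to $p+tn_+$, and straight to $p+\sqrt t\,\tau_+$. This costs $\vartheta t+O(t^{3/2})$.

\emph{Inside an edge}, take $p$ as the origin and the edge as the horizontal axis. The possible centers are $(0,\pm r)$. With $\sigma=\sqrt{rt}$, use the polyline through $(-2\sigma,0)$, $(-\sigma,2t)$, $(\sigma,-2t)$, $(2\sigma,0)$. It meets both smaller disks, because $\sigma^2+(r-2t)^2\le(r-t)^2$ for $t\le r/3$. This costs $O(t^{3/2})$.

The modified path tends to $f$ in Hausdorff distance as $t\to0$. So for small $t$ it also meets $\disk(x,r-t)$ whenever $f$ meets the interior of $\disk(x,r)$. Consequently
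\[
 \limsup_{t\downarrow0}\frac{V(r-t)-V(r)}t\le\curv(f)+4+4\pi ,
\]
and Theorem~\ref{thm:curv} applies.
\end{proof}

\begin{lemma}[Reaching all nearby disks]\label{lem:thick}
Let $f$ be any path, and let $0<\lambda\le r/4$. There is a polygonal path $\widehat f$ that meets $\disk(c,r-\lambda)$ whenever $\dist(c,f)\le r+\lambda$, and satisfies
\[
 \len(\widehat f)\le\len(f)+C\lambda\bigl(1+\len(f)/r\bigr),\qquad \curv(\widehat f)\le C\bigl(1+\len(f)/r\bigr).
\]
\end{lemma}

\begin{proof}
Let $X$ be a finite $\lambda$-net inside the compact set $\{c:\dist(c,f)\le r+\lambda\}$. Then $V(r+\lambda)\le\len(f)$. Let $\widehat f$ be optimal for $X$ and the radius $r_1=r-2\lambda\ge r/2$. It meets all the required disks. On $[r_1,r+\lambda]$, Lemma~\ref{lem:radius} gives $-V'\le(C/r_1)(r_1+V)$ almost everywhere. Integration yields
\[
 r_1+\len(\widehat f)\le\bigl(r_1+\len(f)\bigr)\exp(6C\lambda/r).
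\]
Since $\lambda/r\le1/4$, the exponential is $1+O(\lambda/r)$. This proves the length bound. The curvature bound then follows from Theorem~\ref{thm:curv}.
\end{proof}

(6). Finally we return to the forest.

\begin{theorem}[Repair]\label{thm:repair}
Let $\eta>0$, and let $f$ be a path of length $L$ with $\mathcal E(f)\le\eta$.
\begin{enumerate}
\item[(a)] If $\eta+\delta(r)\le r/4$, there is a polygonal escape path of length at most
\[
 L+C\bigl(\eta+\delta(r)\bigr)(1+L/r).
\]
\item[(b)] If the forest has class $(\alpha,A,r_0)$, $\eta\le r_0/24$ and $A\eta^\alpha\le1/16$, there is a polygonal escape path of length at most
\[
 L+C\eta(1+L/r_0)+CL\,(A\eta^\alpha)^{2/(1+\alpha)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\widehat f$ from Lemma~\ref{lem:thick} with $\lambda=\eta+\delta(r)$, and fix a state $g=(s,\theta)$. If $s\notin\Omega$, then $s\in B$ and there is nothing to prove. Otherwise, an initial arc of $gf$ followed by a segment of length at most $\eta$ leads from $\Omega$ to $B\subset F$. So a point of $\partial\Omega$ is within $\eta$ of $gf$. By the definition of $\delta(r)$, some disk $\disk(c,r)\subset F$ has $\dist(c,gf)\le r+\lambda$. The curve $g\widehat f$ meets this disk, and therefore meets $B$.

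(b) Put
\begin{equation}\label{eq:r}
 \sigma=(\eta/A)^{1/(1+\alpha)},\qquad r=\min\{\sigma^2/(2\eta),\ r_0/3\}.
\end{equation}
Then $\eta^2/\sigma^2=(A\eta^\alpha)^{2/(1+\alpha)}\le1/16$, so $r\ge8\eta$. In the coordinates at a boundary point, every $(x,y)\in\disk((0,r+\eta),r)$ satisfies
\[
 r_0\ge y\ge\eta+\frac{x^2}{2r}\ge\eta\Bigl(1+\frac{x^2}{\sigma^2}\Bigr)\ge\eta\Bigl(\frac{|x|}\sigma\Bigr)^{1+\alpha}=A|x|^{1+\alpha}.
\]
Thus $\delta(r)\le\eta$. Now apply (a), using $\eta/r\le3\eta/r_0+2\eta^2/\sigma^2$.
\end{proof}

A path longer than $L^\star$ can simply be replaced by a shorter escape path. So for $\alpha>0$, part (b) supplies the repair operator assumed in \cite[Theorem 9]{Deng2026}, with $\omega(\eta)=O(\eta^{2\alpha/(1+\alpha)})$.

\begin{theorem}[Convergence rate]\label{thm:main}
For every forest, every sample and every $r$ with $h_m+\delta(r)\le r/4$,
\begin{equation}\label{eq:master}
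 0\le L^\star-L_m^\star\le C\bigl(h_m+\delta(r)\bigr)\bigl(1+L_m^\star/r\bigr).
\end{equation}
If the forest has class $(\alpha,A,r_0)$, $h_m\le r_0/24$ and $Ah_m^\alpha\le1/16$, then
\begin{equation}\label{eq:rate}
 L^\star-L_m^\star\le Ch_m\bigl(1+L_m^\star/r_0\bigr)+CL_m^\star\,(Ah_m^\alpha)^{2/(1+\alpha)} .
\end{equation}
If $\Omega$ is convex, then $L^\star-L_m^\star\le Ch_m$ for every starting region and every sample.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:repair} to a sampled minimizer, using \eqref{eq:residual}. For a convex forest, $\delta(r)=0$ for all $r$, and we let $r\to\infty$ in \eqref{eq:master}.
\end{proof}

The optimal paths recovered in \cite[Theorem 7]{Deng2026} are shown there to be Lipschitz. Under the exterior ball condition they have finite total curvature.

\begin{corollary}[Regularity of the recovered paths]\label{cor:reg}
Suppose $\delta(r)=0$. Every sampled minimizer $f_m$ satisfies $\curv(f_m)\le C(1+L^\star/r)$. Parametrize these paths with constant speed on $[0,1]$. If $h_m\to0$, every uniform cluster point is an optimal escape path whose unit tangent has total variation at most $C(1+L^\star/r)$.
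\end{corollary}

\begin{proof}
States with $s\notin\Omega$ impose no constraint. Since $\partial\Omega\subset F_r\subset F$, the constraint of any other state is equivalent to meeting $g^{-1}F_r$. So Theorem~\ref{thm:curv} applies to $f_m$. A cluster point $f$ is $L^\star$-Lipschitz and has residual zero by \eqref{eq:residual}. It is therefore optimal and has constant speed $L^\star$. The variation of $f_m'$ is at most $L^\star\curv(f_m)$, and variation is lower semicontinuous under convergence in distributions.
\end{proof}

\section{Results on sharpness: a square and two rooms}\label{sec:sharp}

In this section we show that the exponent in \eqref{eq:rate} cannot be improved. For $\alpha=1$ one convex forest suffices, however the sample is chosen.

\begin{theorem}[First order is optimal]\label{thm:square}
Let $B=\{|x|+|y|=1\}$ and $R=\{0\}$. Every sample of $N$ states has $L^\star-L_m^\star\ge1/(4N)$. Equally spaced orientations have mesh $O(1/N)$.
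\end{theorem}

\begin{proof}
A unit segment escapes. Given a path of length $\ell<1$, rotate its endpoint onto the horizontal axis. A point $(x,y)$ of the path is at distance at least $|x|$ from the start and at least $|y|$ from the end. So $|x|+|y|\le\ell$, and the path does not escape. Hence $L^\star=1$.

The sampled squares have at most $4N$ vertices. Choose a ray from the origin whose angle $\vartheta\le\pi/4$ to the nearest vertex direction is at least $\pi/(4N)$. It meets all the sampled boundaries within length
\[
 (\cos\vartheta+\sin\vartheta)^{-1}=(1+\sin2\vartheta)^{-1/2}\le(1+1/N)^{-1/2}\le1-1/(4N).\qedhere
\]
\end{proof}

For $\alpha<1$ the forest depends on the mesh, while its class stays fixed and its size stays bounded.

\begin{theorem}[The exponent $2\alpha/(1+\alpha)$ is optimal]\label{thm:rooms}
Let $0\le\alpha<1$ and $0<A\le1$. There is $r_0>0$ with the following property. For every $0<h\le1/10$ there are a forest $\Omega$ of class $(\alpha,A,r_0)$ and diameter at most $5$, with $B=\partial\Omega$ and $R=\overline\Omega$, and a sample of mesh at most $h$, such that
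\[
 L^\star-L_m^\star\ge\frac{(Ah^\alpha)^{2/(1+\alpha)}}{14400}.
\]
\end{theorem}

\begin{proof}
Put $w=h/2$, $a=A/12$, $\psi(x)=a|x|^{1+\alpha}+9x^2$, and
\[
 \Omega=\bigl\{(x,y):(|x|-1)^2+y^2<1+w^2,\ \ |y|<w+\psi(x)\bigr\}.
\]
This forest consists of two rooms joined by the door $\{0\}\times(-w,w)$. Each room, together with the door, lies in an open disk of diameter $\Delta=2\sqrt{1+w^2}$.

\emph{The class.} Consider a boundary point $b=(x_0,w+\psi(x_0))$, and let $p$ be a subgradient of the convex function $\psi$ at $x_0$. Then
\[
 \psi(x_0+u)-\psi(x_0)-pu\le2a|u|^{1+\alpha}+9u^2 .
\]
Let $(X,Y)$ be the coordinates of $b+(u,v)$ along the line of slope $p$ through $b$ and along its upward normal. Suppose $A|X|^{1+\alpha}\le Y\le r_0\le1$. Then
\[
 |u|^{1+\alpha}\le2\bigl(|X|^{1+\alpha}+Y^{1+\alpha}\bigr)\le4Y/A .
\]
If $r_0$ is small in terms of $\alpha$ and $A$, this forces $9u^2\le a|u|^{1+\alpha}$. The remainder above is then at most $3a|u|^{1+\alpha}\le Y\le v-pu$, so $b+(u,v)\in F$. The lower graph is symmetric.

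Every other boundary point lies on one of the circles and has $|y|<w+\psi(x)$. Such a point has $|x|>1/10$. Indeed, for $|x|\le1/10$ we have $\psi(x)\le|x|$, while $y^2=w^2+2|x|-x^2\ge(w+|x|)^2$ on the circles. Within distance $1/10$ of the point, the forest therefore lies on one side of the tangent line. This gives the class condition for small $r_0$.

\emph{The sample.} Let $f_0$ be a segment of length $\Delta$, and let $G'$ be the set of states in which it meets $B$. If $g\notin G'$, then $gf_0\subset\Omega$. It fits in neither room, so it meets the door. A vertical translation by at most $w$ brings it into contact with $B$, and at the first contact its starting point is still in $\overline\Omega$. So every state is within $w$ of $G'$. A finite $w$-net inside $G'$ is a sample of mesh at most $h$ with $L_m^\star\le\Delta$.

\emph{The true optimum.} Put $k=(aw^\alpha)^{1/(1+\alpha)}$ and $\eps=k^2/25$. Then
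\[
 (Ah^\alpha)^{2/(1+\alpha)}/576\le k^2\le1/12 .
\]
It suffices to show that no escape path $f=(x,y)$ has length $\ell\le\Delta+\eps$. Suppose one does, and parametrize it by arclength.

The forest contains the open axis-parallel square with center $(1,0)$ and diagonal $\Delta$, because on this square $x>0.29$ and $|y|<0.71<9x^2$. By continuity we can rotate $f$ so that its horizontal and vertical widths agree. It cannot be translated into the square, so both widths are at least $\Delta/\sqrt2$. The variation of a real function is at least twice its oscillation minus the absolute difference of its end values. Writing $d$ for the distance between the ends of $f$, we get
\[
 \sqrt2\,\ell\ge\int_0^\ell(|x'|+|y'|)\,dt\ge2\sqrt2\,\Delta-\sqrt2\,d .
\]
Hence $\ell\ge\Delta\ge2$ and $\ell-d\le2\eps$.

Now rotate $f$ so that its chord points in the positive horizontal direction. The function $1-x'\ge0$ has integral at most $2\eps$. By the weak $(1,1)$ inequality for the uncentered Hardy--Littlewood maximal function on the line, which has constant $2$, its maximal function exceeds $7\eps$ on a set of measure at most $4/7<\ell/3$. Choose $t_0\in[\ell/3,2\ell/3]$ outside this set, and translate $f(t_0)$ to the origin. Then $|x(t)|\ge(1-7\eps)|t-t_0|$ for all $t$. Since $|f(t)|\le|t-t_0|$, it follows that
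\[
 y(t)^2\le\bigl((1-7\eps)^{-2}-1\bigr)x(t)^2\le k^2x(t)^2,\qquad |x(t)|\le3/2 .
\]

Every such point lies in $\Omega$. First, $(|x|-1)^2+y^2\le1-|x|\bigl(2-(1+k^2)|x|\bigr)\le1$. Second, $k|x|\le w$ if $|x|\le(w/a)^{1/(1+\alpha)}$, and $k|x|\le a|x|^{1+\alpha}$ otherwise, so $k|x|<w+\psi(x)$ for all $x$. We have placed $f$ inside $\Omega$, a contradiction.
\end{proof}

For $\alpha=0$ and $A\le1/16$, Theorems~\ref{thm:main} and~\ref{thm:rooms} show that the worst error over forests of diameter at most $5$ and class $(0,A,r_0)$, with $r_0$ small, remains of exact order $A^2$ as the mesh tends to zero. So even nearly flat reflex corners destroy uniform convergence over the class. We do not determine the rate for an individual nonconvex polygon.

\section{Connection to computability and a certified $\eps$-algorithm}\label{sec:alg}

The algorithm in \cite[Theorem 9]{Deng2026} needs an effective repair procedure and a certified TSPN solver. The following one needs only a description of the forest. Assume $R\subset\overline\Omega$, and put
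\[
 u(z)=\dist(z,F)-\dist(z,\Omega),\qquad \Phi(f)=\max_{g\in G}\ \min_t u(gf(t)).
\]
The signed distance $u$ is $1$-Lipschitz, so $\Phi$ is $1$-Lipschitz for the Hausdorff distance between paths. A path escapes if and only if $\Phi(f)\le0$.

\begin{theorem}[Certified algorithm]\label{thm:alg}
Fix $0<\alpha\le1$ and $A,r_0,M>0$. Consider forests of class $(\alpha,A,r_0)$ with $L^\star\le M$ and $R\subset\overline\Omega\cap\disk(0,M)$. Suppose that, in time polynomial in $1/\eta$, one can evaluate $u$ within $\eta$ and list a finite rational set within Hausdorff distance $\eta$ of $R$. Given a rational $\eps\in(0,1/2)$, one can compute a polygonal escape path $P$ with $O(\eps^{-1/(2\alpha)})$ edges and rational numbers $D,U$ such that
\[
 D\le L^\star\le\len(P)\le U,\qquad U-D\le\eps,
\]
in time $\exp\bigl(O(\eps^{-1/(2\alpha)}\log(1/\eps))\bigr)$.
\end{theorem}

\begin{proof}
Implied constants here may depend on the fixed data. Choose a rational $\eta$ comparable to a sufficiently small constant times $\eps^{(1+\alpha)/(2\alpha)}$. Define $r$ by \eqref{eq:r}. Then $\delta(r)\le\eta\le r/8$, and $r$ is comparable to $\eta^{(1-\alpha)/(1+\alpha)}$.

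We first show that a good lattice path exists. Take an escape path of length at most $L^\star+\eta$. In every state it meets $\partial\Omega$, so it passes within $r+\eta$ of the center of a disk of radius $r$ contained in $F$. Lemma~\ref{lem:thick} with $\lambda=\eta$ gives a polygonal path $\widehat f$ with
\[
 \Phi(\widehat f)\le-\eta,\qquad L:=\len(\widehat f)\le L^\star+O(\eta/r),\qquad K:=\curv(\widehat f)=O(1/r).
\]
Fix an integer $n$, depending only on $\eps$ and the fixed data, with $LK/n^2\le\eta/4$ and
\[
 n=O\bigl((r\eta)^{-1/2}\bigr)=O\bigl(\eps^{-1/(2\alpha)}\bigr).
\]
For $0<j<n$, cut $\widehat f$ at length $jL/n$, and at the first point where the accumulated turning is at least $jK/n$. This gives at most $2n$ arcs, each of length at most $L/n$ and interior turning at most $K/n$. On each arc the unit tangent differs from its mean by at most $K/n$. So the arc is within Hausdorff distance $LK/n^2\le\eta/4$ of its chord.

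Replace the arcs by their chords, and round the vertices to the lattice $\frac{\eta}{4n}\mathbb Z^2$. Rounding moves each vertex by at most $\eta/(4n)$ and adds at most $\eta$ to the length. By the choice of $\eta$, the resulting path $P_0$ satisfies
\[
 \Phi(P_0)\le-\eta/2,\qquad \len(P_0)\le L^\star+\eps/2 .
\]

The algorithm lists all paths with at most $2n$ edges whose vertices are lattice points of $\disk(0,M+1)$. There are $\exp(O(n\log(1/\eps)))$ of them. For each, it evaluates $\Phi$ within $\eta/4$, using grids of polynomial size for the starting point, the orientation and the time. It keeps the paths whose computed value is at most $-\eta/4$. All kept paths escape, and $P_0$ is kept. It then computes rational upper bounds for their lengths, accurate within $\eps/2$, and returns a path $P$ with the least bound $U$. Then $L^\star\le\len(P)\le U\le L^\star+\eps$, so we can take $D=U-\eps$.
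\end{proof}

For computability alone, $C^1$ regularity suffices. Let $\Omega$ be a bounded $C^1$ domain with $B=\partial\Omega$ and $R=\overline\Omega$. Then $\delta(r)=o(r)$ as $r\to0$. Apply Lemma~\ref{lem:thick} as above with $\lambda=\delta(r)+r^2$. It gives paths with $\Phi<0$ whose lengths tend to $L^\star$. So touching the boundary and crossing it have the same infimal cost. This is the equality $L_1=L_2$ of \cite[Section 4]{Canel}, under which $L^\star$ is uniformly computable from the signed distance function. The perturbation used there is thus unnecessary for every $C^1$ forest.

\section{Extension to closed paths and to searching for two lines}

Every modification in Sections~\ref{sec:proof} and~\ref{sec:alg} takes a path that returns to the origin to another such path. This includes the reversal in Lemma~\ref{lem:local}, the loops in Lemma~\ref{lem:radius} and the rounding in Theorem~\ref{thm:alg}. Shortest closed paths through finitely many sets are again polygonal. Therefore Theorems~\ref{thm:curv}, \ref{thm:repair}, \ref{thm:main} and~\ref{thm:alg} and Corollary~\ref{cor:reg} hold, with the same proofs, for the closed-path variation of \cite[Section 6]{Deng2026}.

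The numerical examples of \cite[Sections 4 and 6]{Deng2026} concern the search for one of two lines from a known point. This boundary is unbounded, so it lies outside the convergence theorem of that paper. In our formulation the forest is convex. Taking $\rho=L^\star$ and the $N$ orientations $2\pi i/N$ gives $h_m\le2\pi L^\star/N$, and Theorem~\ref{thm:main} yields
\[
 \Bigl(1-\frac CN\Bigr)L^\star\le L_m^\star\le L^\star .
\]
This holds for open and closed paths, with a constant independent of the two lines and of the starting point.

\end{document}
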